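\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newcommand{\rem}[1]{\smallskip\noindent{\em Remark #1:}}

\begin{document}
\title{Network Filtering without an Eigenvalue Constraint:\\ A Smoothed Analysis of the Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Network filtering locates the perturbed units of a system after learning its interaction matrix by the Lasso. The guarantee of Yang and Kolaczyk for the learning step requires a covariance matrix with condition number near one. Later guarantees for efficient methods still restrict the covariance or the class of networks. We show that a little randomness in the weights removes these restrictions. Take any weights on any graph with $p$ vertices and chromatic number $\chi$, perturb them at random by a relative amount $\eta$, and then let an adversary scale them as close to singularity as desired. From $n$ observations, the Lasso estimates a row of degree $d\ge1$ with squared error $O(\chi^2d\log^2p/(\eta n))$. The sample size required is of order $1/\eta$ up to logarithms, and this cannot be improved for the Lasso. The main tool is a dimension-free bound on conditional variances in randomly weighted networks. We also give a condition on fixed networks that is sufficient and nearly necessary for the Lasso, an extension to unknown and unequal noise levels, and consequences for target detection.
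\end{abstract}

\section{Introduction}

When one unit of an interacting system is disturbed, the disturbance spreads, and the unit with the most extreme measurement need not be the one that was hit. Cosgrove {\it et al.}~\cite{Cos}, looking for the genetic targets of drugs, proposed to learn the interactions by sparse regression and then subtract their effect. The success of this `network filtering' depends on learning a network of $p$ units from $n\ll p$ observations.

Yang and Kolaczyk~\cite{YK} gave the method a theoretical basis. Their main theorem bounds the error of the Lasso in every row of the interaction matrix, under a constraint on the ratio of the extreme eigenvalues of the covariance. In their simulations, random weights are placed on a graph and then rescaled to give a valid model. There the method worked at an eigenvalue ratio of $219$, where the theory allowed $6.12$, and they asked for conditions closer to practice. The condition number has since become a central issue in the learning of Gaussian graphical models. Exhaustive search is insensitive to it~\cite{MVL}, but efficient methods with this property are known only for special classes of networks~\cite{KKMM}.

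In this paper we prove that, for suitably randomized weights, the Lasso needs no eigenvalue constraint. The graph, the underlying weights and their signs are arbitrary. The rescaling may be chosen after the weights have been seen, so the condition number and the largest variance can be made as large as one likes. Even so, conditioning on $O(\log p)$ well chosen units brings every variance down to a level set by the strength of the randomization. We show that this property is what the Lasso requires, and that the Lasso need not know which units they are.

Section~\ref{sec:model} sets out the model and the random weights. Section~\ref{sec:B} states the main theorem, compares it with earlier work, and examines its conditions. Section~\ref{sec:phi} treats the filtering step, and Section~\ref{sec:disc} discusses what remains open. The proofs are in the appendices.

\section{Network Filtering: Model and Random Weights}\label{sec:model}

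We use the model of~\cite{YK}. Let $B$ be a symmetric $p\times p$ matrix, $p\ge2$, with zero diagonal and $I-B\succ0$. The training data are $n$ independent copies of
\begin{equation}
Y\sim N(0,\sigma^2\Gamma),\qquad \Gamma=(I-B)^{-1}. \label{eq:model}
\end{equation}
They form the rows of an $n\times p$ matrix $X$ with columns $y_1,\dots,y_p$. The $i$-th row of $B$, viewed as a vector, is estimated by any solution of the Lasso problem
\begin{equation}
\hat B_{i\bullet}\in\arg\min_{\beta:\,\beta_i=0}\ \|y_i-X\beta\|_2^2+\mu\|\beta\|_1 . \label{eq:lasso}
\end{equation}
An independent test observation under an external effect $\phi$, and its filtered version, are
\begin{equation}
\tilde Y\sim N(\Gamma\phi,\sigma^2\Gamma),\qquad \hat\phi=(I-\hat B)\tilde Y. \label{eq:test}
\end{equation}

The nonzero entries of $B$ define a graph with degrees $d_i$, maximum degree $S$ and chromatic number $\chi$. Write $\Lambda=\lambda_{\max}(I-B)$ and $\|h\|_\Gamma^2=h'\Gamma h$. Every network satisfies
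\begin{equation}
1\le\Lambda\le\chi\le S+1,\qquad \|h\|_2^2\le\Lambda\|h\|_\Gamma^2,\qquad \|h\|_\infty\le\|h\|_\Gamma . \label{eq:basic}
\end{equation}
The bound $\Lambda\le\chi$ is a weighted form of Hoffman's inequality~\cite{Hof}. To see it, split $x=\sum_a x_a$ by color class and note that $\|x\|_{I-B}\le\sum_a\|x_a\|_{I-B}=\sum_a\|x_a\|_2\le\sqrt\chi\|x\|_2$. The last bound in (\ref{eq:basic}) follows from the Cauchy--Schwarz inequality and the unit diagonal of $I-B$, and it gives $\Gamma_{jj}\ge1$. Throughout, $C$ and $c$ denote positive absolute constants, which may change from line to line.

We study networks $B=qW$, where $W$ is a random symmetric matrix with zero diagonal. A scale $q>0$ is {\it admissible} if $q\lambda_{\max}(W)<1$. For $t\in\mathbb R^p$ let $D_t=\diag(e^{t_1},\dots,e^{t_p})$. The map $W\mapsto D_tWD_t$ multiplies all links of unit $i$ by $e^{t_i}$.

For $0<\tau\le1$, call $W$ {\it $(\tau,\alpha)$-smooth} if there is an event $\mathcal G$ of probability at least $1-\alpha$ such that
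\begin{equation}
P(\mathcal G\cap\{W\in\mathcal A\})\le e^{k}\,P(W\in D_t\mathcal AD_t) \label{eq:smooth}
\end{equation}
for every Borel set $\mathcal A$ of matrices, every $k$, and every $t\in[0,\tau]^p$ with at most $k$ nonzero entries. Informally, strengthening one unit by a fraction $\tau$ costs at most a constant factor in probability.

\begin{lemma}\label{lem:ex}
Fix any graph with maximum degree $S\ge1$, any symmetric matrix $A$ supported on its edges, and $0<\delta\le1$. Let the $\omega$'s below be independent with density $e^{-|x|}/2$, and the $g$'s independent standard normal. Each of the following rules for the edge weights gives a $(\tau,\alpha)$-smooth matrix.
\begin{itemize}
\item[(a)] $W_{ij}=A_{ij}e^{\delta(\omega_i+\omega_j)}$, with $\tau=\delta$ and $\alpha=0$.
\item[(b)] $W_{ij}=A_{ij}e^{\delta\omega_{ij}}$, with $\tau=\delta/S$ and $\alpha=0$.
\item[(c)] $W_{ij}=A_{ij}+\delta g_{ij}$, with $\alpha=1/p$ and
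$\tau^{-1}=C\sqrt{\log p}\,\big(\delta^{-1}\max_i\|A_{i\bullet}\|_2+\sqrt{S+\log p}\big)$.
\end{itemize}
\end{lemma}

\section{Accuracy in Estimating $B$}\label{sec:B}

As $q$ approaches its upper limit, $\max_j\Gamma_{jj}$ tends to infinity. The usual analysis of the Lasso then calls for an unbounded penalty and an unbounded sample size. Our main result shows that neither is needed.

\begin{Theorem}\label{thm:main}
Let $W$ be $(\tau,\alpha)$-smooth, and set $\mu=128\sigma^2\sqrt{n\log p/\tau}$. With probability at least $1-\alpha-1/p$, the matrix $W$ has the following property for every admissible $q$. If $B=qW$, then with probability at least $1-4/p$ over the training data,
\begin{equation}
\|\hat B_{i\bullet}-B_{i\bullet}\|_2^2\ \le\ \chi\,\|\hat B_{i\bullet}-B_{i\bullet}\|_\Gamma^2\ \le\ \frac{C\chi^2(d_i+1)\log p}{\tau n} \label{eq:main}
\end{equation}
simultaneously for all rows $i$ such that $n\ge C\chi(d_i+1)\log p/\tau$. The same holds with the smaller number $\Lambda$ in place of $\chi$.
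\end{Theorem}

\rem{1} In Lemma~\ref{lem:ex}(a) take $\delta=\eta/(4\log p)$, with $0<\eta\le1$. With probability at least $1-1/p$, no weight changes by more than a factor $e^{\eta}$. The bound (\ref{eq:main}) becomes $C\chi^2(d_i+1)\log^2p/(\eta n)$. For fixed $\eta$ and $\chi$, this is within one logarithm of the familiar rate $d_i\log p/n$ for well-conditioned designs. Planar graphs have $\chi\le4$. A graph grown by attaching each new vertex to at most $m$ earlier ones, as in the Barab\'asi--Albert model, has $\chi\le m+1$. Hubs whose degree exceeds $n$ do not spoil the other rows. Independent $N(0,1)$ weights on any graph of bounded degree give the rate $\log^2p/n$, by Lemma~\ref{lem:ex}(c).

\rem{2} Theorem~1 of~\cite{YK} assumes that the condition number of $\Gamma$ is at most $(1+\sqrt{S/n})^2/(1-\sqrt{S/n})^2$, a constraint that tightens as $n$ grows. Its bound is of order $n\sigma^2$. The law of $Y/\sigma$ does not depend on $\sigma$, so a small noise level carries no information about $B$. Accordingly, (\ref{eq:main}) is free of $\sigma$ and decreases with $n$. Fixed networks, including those of~\cite{YK}, are covered by Theorem~\ref{thm:det} below.

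\rem{3} The order of the quantifiers matters. Any network can be made well conditioned by shrinking its weights slightly, but here $q$ is chosen last and can undo the shrinkage. The setting is a smoothed analysis in the sense of Spielman and Teng~\cite{ST}. Smoothed bounds on condition numbers~\cite{SST,FV} do not help, since they are polynomial in $p$ and do not survive the choice of $q$. Nearly singular scalings are also standard test cases. For instance, a benchmark in~\cite{CLL} is tuned to have condition number $p$.

\rem{4} The literature has relaxed the eigenvalue constraint in several ways. The restricted eigenvalue theory~\cite{BRT,RWY}, applied to the nodewise Lasso~\cite{MB}, gives the rate $d_i\log p/n$ times a factor that grows with $\max_j\Gamma_{jj}$. The sharp entrywise rates of Ren {\it et al.}~\cite{RSZZ} assume a bounded spectrum. Misra, Vuffray and Lokhov~\cite{MVL} recover the graph with no such assumption, in time $p^{O(S)}$; see~\cite{SWMM} for a recent account of the computational question this leaves. The closest results are the following two.
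\begin{itemize}
\item Kelner, Koehler, Meka and Moitra~\cite{KKMM} give efficient algorithms, free of the condition number, for walk-summable networks. In our notation these satisfy $q\lambda_{\max}(|W|)<1$, with absolute values taken entrywise. On a connected graph, this fails near the upper limit of $q$ as soon as one cycle has a negative product of weights.
\item Kelner, Koehler, Meka and Rohatgi~\cite{KKMR23,KKMR24} treat regression designs whose spectrum, possibly after a diagonal rescaling, is bounded apart from a few outliers. That structure is a hypothesis of their theorems.
\end{itemize}
Theorem~\ref{thm:main} makes no assumption about signs or spectrum. To our knowledge it is the first guarantee for an efficient estimator that holds on every bounded-degree topology, with arbitrary signs, a polylogarithmic sample size, and every admissible scale. Its price is the randomness in the weights.

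\smallskip
We now examine the property of the network behind the theorem, the role of smoothness, and the assumption of a common noise level.

\subsection{The pinning constraint}

Conditioning on a set of units is often called pinning them. For an integer $r\ge0$ define
\begin{equation}
v_r(B)=\min_{|U|\le r}\ \max_j\ \frac{\Var(Y_j\mid Y_U)}{\sigma^2},\qquad \Pi(B)=\min_{r\ge0}\{r+v_r(B)\}. \label{eq:pin}
\end{equation}
We call $\Pi(B)$ the {\it pinning number}. Note that $v_0(B)=\max_j\Gamma_{jj}$, and that $v_r(B)=0$ for $r\ge p$.

\begin{Theorem}\label{thm:det}
Let $B$ be any fixed network.

(a) Suppose $v_r(B)\le V$, where $V\ge1$. Set $\mu=32\sigma^2\sqrt{nV\log p}$ and
\[
\varepsilon_i=\frac{r+\Lambda V(d_i+1)\log p}{n}.
\]
With probability at least $1-4/p$, every row with $\varepsilon_i\le c$ satisfies $\|\hat B_{i\bullet}-B_{i\bullet}\|_\Gamma^2\le C\varepsilon_i$, and hence $\|\hat B_{i\bullet}-B_{i\bullet}\|_2^2\le C\Lambda\varepsilon_i$.

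(b) Fix $i\ne j$ and suppose $n<\Pi(B)/(96\,\Gamma_{jj})$. With probability at least $1-2e^{-n/2}$, every solution of (\ref{eq:lasso}), for every $\mu>0$, has $\hat B_{ij}=0$.
\end{Theorem}

Consider a network of bounded degree with at least one ordinary edge, meaning that $|B_{ij}|$ is bounded below and $\Gamma_{jj}$ is bounded above. The number of observations that (\ref{eq:lasso}) needs to estimate all rows to a small fixed accuracy is then between $\Pi(B)$ and $\Pi(B)\log p$, up to constants. For such networks this identifies, up to a logarithm, the condition asked for in~\cite{YK}.

Eigenvalue conditions are special cases. If $S\le n/4$, the constraint of~\cite{YK} allows $r=0$ and $V=9$, and gives $\Lambda\le9$. More generally, Lemma~\ref{lem:vol} in Appendix~B shows that $v_{2m}(B)$ is at most twice the $(m+1)$-th largest eigenvalue of $\Gamma$.

The techniques behind Theorem~\ref{thm:det} are largely known. Part (a) uses covariance splitting, as in~\cite{ZKSS,KKMR24}. Part (b) rests on the ability of highly variable predictors to fit the data at little $\ell_1$ cost, which also drives the Lasso lower bounds of~\cite{KKMR21}. What we add is that the one quantity (\ref{eq:pin}) governs both directions.

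\subsection{The smoothness constraint}

The next result is the core of the paper.

\begin{Theorem}\label{thm:pin}
Let $W$ be $(\tau,\alpha)$-smooth, let $r\ge0$ be an integer, and let $V\ge e/\tau$. For each fixed $q>0$,
\begin{equation}
P\big(q\text{ is admissible and }v_r(qW)>V\big)\le\alpha+\Big(\frac e{\tau V}\Big)^{r+1}. \label{eq:fixed}
\end{equation}
Moreover,
\begin{equation}
P\big(v_r(qW)>2V\text{ for some admissible }q\big)\le\alpha+20p\Big(\frac e{\tau V}\Big)^{r}. \label{eq:unif}
\end{equation}
\end{Theorem}

Neither $p$ nor the graph appears in (\ref{eq:fixed}). For $r=0$ it says that the largest of all $p$ variances obeys the tail bound one would expect for a single variance. The estimates of Wegner~\cite{Weg} and Minami~\cite{Min} for random operators have a similar form, but lose a factor $p$ for each eigenvalue counted. A union bound over sets of $r+1$ units would lose $\binom p{r+1}$ here.

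We avoid this loss by selecting $r+1$ units through the maximal-volume rule of numerical linear algebra~\cite{GT} and strengthening their links. The selection, and the amounts by which the links were changed, can be read off from the resulting matrix, even though that matrix need no longer define a valid model. Altering the weights of a winner so that it stays identifiable is an idea familiar from the isolation lemma~\cite{MVV}, particularly from Ta-Shma's proof~\cite{TS}.

The dependence on the size of the perturbation is nearly sharp. Take a perfect matching on $p\ge4$ vertices, with weight $1/2$ on the edge $\{1,2\}$ and weight $1$ on the other edges. Let $W$ be obtained by changing each weight by a factor of at most $e^\eta$, where $\eta\le1/10$, and take $e^{-\eta}\le q\lambda_{\max}(W)<1$. Then $1/3\le B_{12}\le2/3$ and $\Gamma_{22}\le2$. Every other edge has weight $b\ge e^{-3\eta}$, so its endpoints have $\Gamma_{jj}=1/(1-b^2)\ge1/(6\eta)$. Distinct edges are independent, and therefore
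\[
\Pi(B)\ge\min\{p/2-1,\ 1/(6\eta)\}.
\]
By Theorem~\ref{thm:det}(b), the Lasso needs at least $c\min\{p,1/\eta\}$ observations to find the edge $\{1,2\}$. By Remark~1, $C\eta^{-1}\log^2p$ suffice. With no perturbation, order $p$ observations are needed.

A bounded density is not a substitute for (\ref{eq:smooth}). Put independent uniform $(0,1)$ weights on a perfect matching and take $q=1$. With probability tending to one, at least $\sqrt p/4$ weights exceed $1-p^{-1/2}$ and some weight lies in $[1/3,2/3]$. The same argument shows that the Lasso then needs $c\sqrt p$ observations. Thus no result like Theorem~\ref{thm:main} can hold on every topology for the flat Beta weights used in some simulations of~\cite{YK}.

\subsection{The equal variance constraint}

Every nondegenerate centered Gaussian vector can be written as
\begin{equation}
Y=\diag(\sigma_1,\dots,\sigma_p)\,Y^0,\qquad Y^0\sim N\big(0,(I-B)^{-1}\big), \label{eq:general}
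\end{equation}
where $B$ is its matrix of partial correlations. The next result allows the $\sigma_j$ to be arbitrary and unknown. It also removes $\tau$ and $\chi$ from the leading term of the error.

\begin{Theorem}\label{thm:gen}
Assume (\ref{eq:general}), with $v_r(B)\le V$, $V\ge1$, and $\varepsilon=\max_i\varepsilon_i\le c$. There is an estimator $\check B$, depending only on $2n$ observations and on $V$, such that with probability at least $1-5/p$,
\[
\max_{i\ne j}|\check B_{ij}-B_{ij}|\le C\Big(\sqrt{\frac{\log p}n}+\varepsilon\Big).
\]
On the same event, $\check B$ is computed by solving a number of Lasso and square-root Lasso problems that is polynomial in $p$ and $\log\max_j\Gamma_{jj}$.
\end{Theorem}

For the networks of Theorem~\ref{thm:main} we may take $\varepsilon\le C\chi(S+1)\log p/(\tau n)$; see Appendix~A. This is the entrywise rate of~\cite{RSZZ}, with no bound on the spectrum and with a factor $\chi/\tau$ in the second-order term only. Thresholding $\check B$ has two consequences. If $n\ge C\chi^2(S+1)^2\tau^{-2}\log p$, every row is estimated with squared error at most $Cd_i\log p/n$. If all nonzero $|B_{ij}|$ are at least $\kappa$, the graph is recovered exactly once
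\[
n\ge C\Big(\frac1{\kappa^2}+\frac{\chi(S+1)}{\tau\kappa}\Big)\log p .
\]

\section{Accuracy of the Filtering Step}\label{sec:phi}

The bounds of~\cite{YK} on the bias and variance of $\hat\phi$ both involve $\lambda_{\max}(\Gamma)$. Since (\ref{eq:main}) controls the error in the norm $\|\cdot\|_\Gamma$, we can remove this factor from the variance and replace it in the bias by a quantity specific to the target.

\begin{Theorem}\label{thm:phi}
Suppose $\max_i\|\hat B_{i\bullet}-B_{i\bullet}\|_\Gamma^2\le\zeta$. Conditionally on $\hat B$, each $\hat\phi_i$ in (\ref{eq:test}) is normal, with
\[
\big|E[\hat\phi_i\mid\hat B]-\phi_i\big|\le\sqrt{\zeta\,\phi'\Gamma\phi},\qquad \Var[\hat\phi_i\mid\hat B]\le\sigma^2(1+\zeta).
\]
Suppose that the only nonzero entry of $\phi$ is $\phi_k$, that $|\phi_k|\ge9\sigma\sqrt{\log p}$, and that $\zeta\Gamma_{kk}\le1/16$. Then $\arg\max_i|\hat\phi_i|=k$ with probability at least $1-2/p$. If $v_r(B)\le1/(32\zeta)$, the condition $\zeta\Gamma_{kk}\le1/16$ fails for at most $32\zeta r\lambda_{\max}(\Gamma)$ units $k$.
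\end{Theorem}

\rem{5} In the setting of Theorem~\ref{thm:main}, let $n\ge C\chi(S+1)\tau^{-2}\log p$. The fraction of units that Theorem~\ref{thm:phi} fails to cover as targets is then at most
\[
\frac{C\chi(S+1)\log^2p}{\tau n}\cdot\frac{\lambda_{\max}(\Gamma)}p .
\]
Since $\Lambda\ge1$, the number $\lambda_{\max}(\Gamma)$ is at most the condition number. So if $S$ and $1/\tau$ are polylogarithmic in $p$, almost every target can be located after polylogarithmically many training observations, even at condition number $p$.

\section{Discussion}\label{sec:disc}

The Lasso step of network filtering is governed by the pinning number. Smooth random weights keep this number below $C(\tau^{-1}+\log p)$ on every graph and at every admissible scale. Scaling toward singularity may create enormous variances, but conditioning on a few units removes them.

Our results do not settle whether every fixed sparse network can be learned efficiently from few observations. The example in Section~III-B shows that (\ref{eq:lasso}) cannot do so. We also leave open whether another efficient estimator can handle all weight distributions with bounded density, and whether the extra powers of $S$ that enter through Lemma~\ref{lem:ex}(b) and (c) can be removed from the sample size.

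\appendices

\section{Proof of Theorem 1}

We deduce the result from Theorems~\ref{thm:det} and~\ref{thm:pin}. In (\ref{eq:unif}) take $V=8/\tau$ and $r=\lceil2\log p+3\rceil$. Since $e/8<1/e$ and $e^3>20$, with probability at least $1-\alpha-1/p$ we have
\[
v_r(qW)\le16/\tau\quad\text{for every admissible }q .
\]
Apply Theorem~\ref{thm:det}(a) with this $r$ and with $V=16/\tau$. Its penalty is the stated $\mu$, and $\varepsilon_i\le C\Lambda(d_i+1)\log p/(\tau n)$. The theorem now follows from (\ref{eq:basic}).

\section{Proof of Theorem 2}

Dividing the data by $\sigma$ and the penalty by $\sigma^2$, we may take $\sigma=1$. We use three standard bounds. Each holds with probability at least $1-e^{-t^2/2}$, for any $t>0$.
\begin{itemize}
\item[(G1)] If $g\sim N(0,I_m)$, then $\|g\|_2\le\sqrt m+t$.
\item[(G2)] (Gordon~\cite{Gor}.) If $Z$ is an $n\times p$ standard Gaussian matrix and $\mathcal K$ is a fixed closed subset of the unit sphere, then $\min_{x\in\mathcal K}\|Zx\|_2\ge\sqrt{n-1}-E\max_{x\in\mathcal K}g'x-t$, where $g\sim N(0,I_p)$.
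\item[(G3)] (\cite[Thm.~II.13]{DS}.) The smallest singular value of an $m\times n$ standard Gaussian matrix, $m\ge n$, is at least $\sqrt m-\sqrt n-t$.
\end{itemize}

\subsection{Verification of part (a)}

Let $\xi^{(i)}=y_i-XB_{i\bullet}$. Because $(I-B)\Gamma=I$, this vector is $N(0,I_n)$ and is independent of the columns $y_j$, $j\ne i$. Put
\[
\nu=16\sqrt{V\log p/n},\qquad a=4\sqrt n\,(\sqrt r+2\sqrt{\log p}),
\]
so that $\mu=2n\nu$. If some row has $\varepsilon_i\le c\le1/128$, then $n\ge128(r+\log p)$.

\begin{lemma}\label{lem:event}
Suppose $v_r(B)\le V$ and $n\ge128(r+\log p)$. With probability at least $1-4/p$, for all $i$ and all $h\in\mathbb R^p$,
\begin{gather}
\|h\|_\Gamma\le\max\{2\|Xh\|_2/\sqrt n,\ \nu\|h\|_1\}, \label{eq:E1}\\
\|\xi^{(i)}\|_2\le2\sqrt n,\qquad \|y_i\|_2\le2\sqrt{n\Gamma_{ii}}, \label{eq:E2}\\
2|\langle\xi^{(i)},Xh\rangle|\le a\|h\|_\Gamma+n\nu\|h\|_1\quad\text{if }h_i=0. \label{eq:E3}
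\end{gather}
\end{lemma}

\noindent{\it Proof:} Let $U$ attain the minimum defining $v_r(B)$. Write $Y=Fg+z$, where $Fg=E[Y\mid Y_U]$ and $g$ is standard Gaussian of dimension $|U|\le r$. Then $FF'\preceq\Gamma$, and $z$ is centered Gaussian with $\Var z_j\le V$. Hence
\begin{equation}
|h'Y|\le\|g\|_2\|h\|_\Gamma+\|z\|_\infty\|h\|_1\quad\text{for all }h. \label{eq:split}
\end{equation}
Also $E\|g\|_2\le\sqrt r\le\sqrt n/8$ and $E\|z\|_\infty\le\sqrt{2V\log(2p)}\le\nu\sqrt n/8$.

Let $\mathcal K=\{\Gamma^{1/2}h:\|h\|_\Gamma=1,\ \nu\|h\|_1\le1\}$. If $\mathcal K$ is empty, (\ref{eq:E1}) is trivial. Otherwise (\ref{eq:split}) bounds the expectation in (G2) by $\sqrt n/4$. Take $t=\sqrt n/8$ and use $\sqrt{n-1}\ge7\sqrt n/8$. Except with probability $e^{-n/128}\le1/p$, we get $\|Xh\|_2\ge\sqrt n\|h\|_\Gamma/2$ whenever $\nu\|h\|_1\le\|h\|_\Gamma$. This gives (\ref{eq:E1}).

By (G1), (\ref{eq:E2}) fails with probability at most $2pe^{-n/2}\le1/p$.

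The vector $(\langle\xi^{(i)},y_j\rangle/\|\xi^{(i)}\|_2)_{j\ne i}$ has the law of $(Y_j)_{j\ne i}$. In (\ref{eq:split}), each of the bounds $\|g\|_2\le\sqrt r+2\sqrt{\log p}$ and $\|z\|_\infty\le3\sqrt{V\log p}$ fails with probability at most $p^{-2}$. A union bound over $i$, together with (\ref{eq:E2}), gives (\ref{eq:E3}) outside a further event of probability $2/p$. \hfill$\square$

\smallskip
Part (a) is the case $K=1$ of the next lemma. The general case is used in Appendix~D.

\begin{lemma}\label{lem:lasso}
Let $\hat\beta$ minimize $\|y_i-X\beta\|_2^2+\sum_j\mu_j|\beta_j|$ subject to $\beta_i=0$, where $2n\nu\le\mu_j\le2Kn\nu$. On the event of Lemma~\ref{lem:event}, if $K^2\varepsilon_i\le c$, then $\|\hat\beta-B_{i\bullet}\|_\Gamma^2\le CK^2\varepsilon_i$.
\end{lemma}

\noindent{\it Proof:} Let $h=\hat\beta-B_{i\bullet}$, and let $J$ be the support of $B_{i\bullet}$. Comparing the objective at $\hat\beta$ and at $B_{i\bullet}$ gives
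\[
\|Xh\|_2^2\le2\langle\xi^{(i)},Xh\rangle+2Kn\nu\|h_J\|_1-2n\nu\|h_{J^c}\|_1 .
\]
By (\ref{eq:basic}), $\|h_J\|_1\le\sqrt{\Lambda d_i}\|h\|_\Gamma$. With (\ref{eq:E3}) this yields
\[
\|Xh\|_2^2+n\nu\|h\|_1\le M\|h\|_\Gamma,\qquad M=a+4Kn\nu\sqrt{\Lambda d_i}\le CKn\sqrt{\varepsilon_i}.
\]
For small $c$ we have $M<n$. If $h\ne0$, it follows that $\nu\|h\|_1<\|h\|_\Gamma$. Then (\ref{eq:E1}) gives $\|Xh\|_2^2\ge n\|h\|_\Gamma^2/4$, and so $\|h\|_\Gamma\le4M/n$. \hfill$\square$

\subsection{Verification of part (b)}

\begin{lemma}\label{lem:vol}
Let $r<p$, and let $T$ maximize $\det\Gamma_{TT}$ among sets of size $r+1$. Then
\begin{equation}
\Var(Y_j\mid Y_{T\setminus\{j\}})\ge v_r(B)\quad\text{for every }j\in T. \label{eq:vol}
\end{equation}
For each nonempty $U\subseteq T$, at least half of the eigenvalues of $\Gamma_{UU}$ are at least $v_r(B)/2$.
\end{lemma}

\noindent{\it Proof:} Let $R=T\setminus\{j\}$. Adding an index $l\notin R$ to $R$ multiplies $\det\Gamma_{RR}$ by $\Var(Y_l\mid Y_R)$. So $l=j$ maximizes this conditional variance, and the maximum is at least $v_r(B)$. This proves (\ref{eq:vol}). The diagonal entries of $(\Gamma_{UU})^{-1}$ are $1/\Var(Y_j\mid Y_{U\setminus\{j\}})\le1/v_r(B)$. Its eigenvalues therefore average at most $1/v_r(B)$, and at most half of them exceed $2/v_r(B)$. \hfill$\square$

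\smallskip
Taking $r=2m$ and $U=T$, and using eigenvalue interlacing, gives the bound on $v_{2m}(B)$ quoted in Section~III-A.

Now let $r=32n$ and $v=v_r(B)$. Since $\Gamma_{jj}\ge1$, the hypothesis of (b) gives $v\ge\Pi(B)-32n>64n\Gamma_{jj}$. In particular $r<p$. Take $T$ from Lemma~\ref{lem:vol}, and take $U\subseteq T\setminus\{i\}$ of size $32n$. Working in an eigenbasis of $\Gamma_{UU}$, we find a $16n\times n$ standard Gaussian matrix $Z$ such that $\sum_{l\in U}(y_l'x)^2\ge(v/2)\|Zx\|_2^2$ for all $x\in\mathbb R^n$. By (G3) and (G1) with $t=\sqrt n$, with probability at least $1-2e^{-n/2}$ every $x\ne0$ satisfies
\begin{equation}
\max_{l\in U}(y_l'x)^2\ge\frac v{16}\|x\|_2^2>4n\Gamma_{jj}\|x\|_2^2\ge(y_j'x)^2. \label{eq:beat}
\end{equation}
Let $x=y_i-X\hat B_{i\bullet}$. The optimality conditions for (\ref{eq:lasso}) give $2|y_l'x|\le\mu$ for all $l\ne i$, with equality when $\hat B_{il}\ne0$. If $\hat B_{ij}\ne0$, then $x\ne0$ and $|y_j'x|\ge\max_{l\in U}|y_l'x|$. This contradicts (\ref{eq:beat}).

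\section{Proof of Theorem 3}

We may assume $r<p$ and $\sigma=1$. Put $k=r+1$ and fix an ordering of the $k$-subsets of $\{1,\dots,p\}$. Below, $w$ ranges over symmetric matrices with zero diagonal. An empty matrix counts as positive definite, with determinant one.

\subsection{A fixed scale}

Fix $q>0$. Let $\mathcal A$ be any Borel subset of $\{w:I-qw\succ0,\ v_r(qw)>V\}$. Let $\mathcal A^*$ be any Borel set containing $D_t\mathcal AD_t$ for all $t\in[0,\tau]^p$. We prove that
\begin{equation}
P(\mathcal G\cap\{W\in\mathcal A\})\le\Big(\frac e{\tau V}\Big)^kP(W\in\mathcal A^*), \label{eq:key}
\end{equation}
which implies (\ref{eq:fixed}).

{\it Step 1: a selection rule.} For any $w$ and any $k$-set $U$, let $f_U(w)$ be the determinant of $(I-qw)_{U^cU^c}$ if this block is positive definite, and zero otherwise. Let $T(w)$ be the first $k$-set that maximizes $f_U(w)$. This definition does not require $I-qw\succ0$.

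We claim that $f_U(D_twD_t)\le f_U(w)$ for all $t\ge0$. It suffices to multiply one row and column $j$ of $w$ by $s\ge1$. If $j\in U$, nothing changes. If $j\notin U$, put $R=U^c\setminus\{j\}$, $H=(I-qw)_{RR}$ and $b=qw_{Rj}$. If $H$ is not positive definite, $f_U$ vanishes for all $s$. Otherwise it equals $\det H\cdot\max\{1-s^2b'H^{-1}b,0\}$, which is nonincreasing in $s$. This proves the claim.

Now let $t\ge0$ be supported on $T(w)$. Passing from $w$ to $D_twD_t$ leaves $f_{T(w)}$ unchanged and increases no other $f_U$. Therefore
\begin{equation}
T(D_twD_t)=T(w). \label{eq:same}
\end{equation}

{\it Step 2: the selected units lie in a narrow window.} Let $\mathcal A_T=\{w\in\mathcal A:T(w)=T\}$. For $j\in T$, and for any $w$ with $f_T(w)>0$, define
\[
Q_j(w)=q^2\,w_{jT^c}\big[(I-qw)_{T^cT^c}\big]^{-1}w_{T^cj}.
\]
Take $w\in\mathcal A_T$ and $\Gamma=(I-qw)^{-1}$. By Jacobi's identity, $\det\Gamma_{UU}=f_U(w)/\det(I-qw)$, so Lemma~\ref{lem:vol} applies to $T$. By the Schur complement formula,
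\[
1-Q_j(w)=\big[(\Gamma_{TT})^{-1}\big]_{jj}=\frac1{\Var(Y_j\mid Y_{T\setminus\{j\}})}\in(0,1/V).
\]
As $V\ge2$, we have $1-1/V\ge e^{-2/V}$, and so $-2/V<\log Q_j(w)<0$. If $t$ is supported on $T$, then $Q_j(D_twD_t)=e^{2t_j}Q_j(w)$. Hence
\begin{equation}
t_j-1/V<\tfrac12\log Q_j(D_twD_t)<t_j\quad\text{for every }j\in T. \label{eq:window}
\end{equation}

{\it Step 3: disjoint copies.} Let $\mathcal L_T$ be the set of vectors supported on $T$ with entries in $\{0,1/V,\dots,\lfloor\tau V\rfloor/V\}$. It has at least $(\tau V)^k$ elements, all in $[0,\tau]^p$. The sets $D_t\mathcal A_TD_t$, indexed by all pairs $(T,t)$ with $t\in\mathcal L_T$, are pairwise disjoint. Indeed, a member of such a set determines $T$ by (\ref{eq:same}), and then determines $t$ by (\ref{eq:window}). All these sets lie in $\mathcal A^*$. Summing (\ref{eq:smooth}) over the pairs gives
\[
(\tau V)^k\sum_TP(\mathcal G\cap\{W\in\mathcal A_T\})\le e^k\sum_T\sum_{t\in\mathcal L_T}P(W\in D_t\mathcal A_TD_t)\le e^kP(W\in\mathcal A^*).
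\]
This is (\ref{eq:key}).

\subsection{All scales at once}

Let $\gamma=1/(3pV)$ and $q_l=e^{l\gamma}$ for $l\in\mathbb Z$. Define
\begin{align*}
\mathcal A_l&=\{w:\ e^{-\gamma}\le q_l\lambda_{\max}(w)<1,\ v_r(q_lw)>V\},\\
\mathcal A_l^*&=\{w:\ e^{-\gamma}\le q_l\lambda_{\max}(w)<e^{2\tau}\}.
\end{align*}
If $w\ne0$, then $\lambda_{\max}(w)>0$ because $\tr w=0$. For $t\in[0,\tau]^p$, the number $\lambda_{\max}(D_twD_t)=\max_{x\ne0}x'wx/\|D_t^{-1}x\|_2^2$ lies between $\lambda_{\max}(w)$ and $e^{2\tau}\lambda_{\max}(w)$. So (\ref{eq:key}) applies to $q_l$, $\mathcal A_l$ and $\mathcal A_l^*$. Each $w$ belongs to at most $2\tau/\gamma+2\le7p\tau V$ of the sets $\mathcal A_l^*$. Summing over $l$,
\[
P\Big(W\in\bigcup_l\mathcal A_l\Big)\le\alpha+7p\tau V\Big(\frac e{\tau V}\Big)^{r+1}\le\alpha+20p\Big(\frac e{\tau V}\Big)^r.
\]

It remains to show that $v_r(qw)\le2V$ whenever $w\notin\bigcup_l\mathcal A_l$ and $q$ is admissible. This is clear for $w=0$. Otherwise choose $l$ with $e^{-\gamma}\le q_l\lambda_{\max}(w)<1$. Then $v_r(q_lw)\le V$. The conditional covariance given $Y_U$ is the inverse of the block of the precision matrix on $U^c$. So there is a set $U$, with $|U|\le r$, such that $H=(I-q_lw)_{U^cU^c}$ satisfies $(H^{-1})_{jj}\le V$ for all $j$. Taking the trace gives $H\succeq I/(pV)$.

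Put $s=q/q_l$, so that $0<s<e^\gamma\le1+1/(2pV)$. The block of $I-qw$ on $U^c$ is $sH+(1-s)I$. If $s\le1$, convexity of $1/x$ bounds its inverse by $sH^{-1}+(1-s)I$. If $s>1$, the block is at least $H-I/(2pV)\succeq H/2$. In both cases its inverse has diagonal entries at most $2V$. This proves (\ref{eq:unif}).

\section{Proof of Theorem 4}

The estimator has three steps. The first is a variant of the rescaling procedure of~\cite{KKMR24}, built on the square-root Lasso~\cite{BCW}. The third uses the bias correction of Liu~\cite{Liu}.

Let $X$ hold the first $n$ observations, and let $X^0$ have columns $y_j^0=y_j/\sigma_j$. We work on the event of Lemma~\ref{lem:event} for $X^0$. Since $[(I-B)^2]_{ii}\le\Lambda$, we have $\|B_{i\bullet}\|_1\le\sqrt{\Lambda S}$. For small $c$, therefore, $\nu\le1/2$ and $2\nu\|B_{i\bullet}\|_1\le1/2$.

{\it Step 1: the noise levels.} For $s\in(0,\infty)^p$ let
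\[
\Psi_i(s)=\min_{b:\,b_i=0}\Big\{\frac4{\sqrt n}\|y_i-Xb\|_2+2\nu\sum_js_j|b_j|\Big\}.
\]
Start from $s_i=2\|y_i\|_2/\sqrt n$. As long as some $i$ has $\Psi_i(s)<3s_i/4$, replace that $s_i$ by $\Psi_i(s)$.

Write $\rho_j=s_j/\sigma_j$. Initially $1\le\rho_j\le4\sqrt{\Gamma_{jj}}$, by (\ref{eq:E1}) applied to coordinate vectors and by (\ref{eq:E2}). The substitution $b_j=\beta_j\sigma_i/\sigma_j$ gives
\[
\frac{\Psi_i(s)}{\sigma_i}=\min_{\beta:\,\beta_i=0}\Big\{\frac4{\sqrt n}\|y^0_i-X^0\beta\|_2+2\nu\sum_j\rho_j|\beta_j|\Big\}.
\]
Apply (\ref{eq:basic}) and (\ref{eq:E1}) to the vector $h$ with $h_i=1$ and $h_j=-\beta_j$ for $j\ne i$. This gives $1\le2\|y_i^0-X^0\beta\|_2/\sqrt n+\nu+\nu\|\beta\|_1$. Hence $\Psi_i(s)\ge\sigma_i$ whenever all $\rho_j\ge1$, so the $\rho_j$ stay at least one throughout. The procedure thus stops after at most $Cp(1+\log\max_j\Gamma_{jj})$ replacements.

Taking $\beta=B_{i\bullet}$ gives $\Psi_i(s)/\sigma_i\le8+\frac12\max_j\rho_j$. At termination, then, $\frac34\max_j\rho_j\le8+\frac12\max_j\rho_j$. So $1\le\rho_j\le32$ for all $j$.

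{\it Step 2: the regressions.} Let $\hat b_i$ minimize $\|y_i-Xb\|_2^2+2n\nu s_i\sum_js_j|b_j|$ subject to $b_i=0$. Under the same substitution this is the problem of Lemma~\ref{lem:lasso} for $X^0$, with $\mu_j=2n\nu\rho_i\rho_j$ and $K=32^2$. Put $\hat\beta_{ij}=\hat b_{ij}\sigma_j/\sigma_i$ and $h_i=\hat\beta_i-B_{i\bullet}$. Then $\|h_i\|_\Gamma^2\le C\varepsilon\le1$ for every $i$.

{\it Step 3: the correction.} Let $\hat m_{ij}$ be the average of $(Y_i-\hat b_i'Y)(Y_j-\hat b_j'Y)$ over the remaining $n$ observations. For $i\ne j$ set
\[
\check B_{ij}=\frac{\hat b_{ij}\hat m_{jj}+\hat b_{ji}\hat m_{ii}+\hat m_{ij}}{\sqrt{\hat m_{ii}\hat m_{jj}}}.
\]
The factors $\sigma_i,\sigma_j$ cancel in this ratio, so we may evaluate it with $\hat\beta$ and $Y^0$ in place of $\hat b$ and $Y$. Given the first $n$ observations, $\hat m_{ij}$ then has mean
\[
m_{ij}=(I-B)_{ij}-h_{ij}-h_{ji}+h_i'\Gamma h_j .
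\]
Thus $1\le m_{ii}\le1+C\varepsilon$, and for $i\ne j$,
\[
|\hat\beta_{ij}+\hat\beta_{ji}+m_{ij}-B_{ij}|=|h_i'\Gamma h_j|\le C\varepsilon .
\]
The residuals are Gaussian with variance at most $2$. Bernstein's inequality for their products gives $\max_{i,j}|\hat m_{ij}-m_{ij}|\le C\sqrt{\log p/n}$ with probability at least $1-1/p$. Finally, $|\hat\beta_{ij}|\le|B_{ij}|+\|h_i\|_\Gamma\le2$. Substituting these bounds into the formula for $\check B_{ij}$ proves the theorem.

\section{Proof of Theorem 5}

Let $h_i=\hat B_{i\bullet}-B_{i\bullet}$, so that $\hat\phi_i=[(I-B)\tilde Y]_i-h_i'\tilde Y$. Its conditional mean is $\phi_i-h_i'\Gamma\phi$. Because $h_{ii}=0$, its conditional variance is $\sigma^2(1+\|h_i\|_\Gamma^2)$. The first claim follows from the Cauchy--Schwarz inequality.

For a single target $k$ with $\zeta\Gamma_{kk}\le1/16$, every bias is at most $|\phi_k|/4$, and $\zeta\le1/16$. With probability at least $1-2/p$, every $\hat\phi_i$ is within $2\sigma\sqrt{(1+\zeta)\log p}<|\phi_k|/4$ of its mean. Then $|\hat\phi_k|>|\phi_k|/2>|\hat\phi_i|$ for all $i\ne k$.

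With $F$ as in the proof of Lemma~\ref{lem:event}, $\Gamma_{kk}\le v_r(B)+(FF')_{kk}$. A unit with $\zeta\Gamma_{kk}>1/16$ therefore has $(FF')_{kk}>1/(32\zeta)$. The matrix $FF'\preceq\Gamma$ has rank at most $r$, so its trace is at most $r\lambda_{\max}(\Gamma)$. The last claim follows.

\section{Proof of Lemma 1}

In (a), the map $W\mapsto D_tWD_t$ corresponds to shifting each $\omega_i$ by $t_i/\delta$. This multiplies the density of $\omega$ by at least $e^{-\|t\|_1/\delta}\ge e^{-k}$. In (b), it corresponds to shifting each $\omega_{ij}$ by $(t_i+t_j)/\delta$, which multiplies the density by at least $e^{-S\|t\|_1/\delta}\ge e^{-k}$.

For (c), let $K=\sqrt{\log p}\,(\delta^{-1}\max_i\|A_{i\bullet}\|_2+\sqrt{S+\log p})$. We may assume $\tau=1/(CK)\le1/2$. For each edge put $x_{ij}=W_{ij}/\delta$, $s_{ij}=t_i+t_j\le1$ and $u_{ij}=e^{s_{ij}}-1$. A change of variables gives $P(W\in D_t\mathcal AD_t)=E[\mathbf 1\{W\in\mathcal A\}e^L]$, where
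\[
L=\sum_{\text{edges }\{i,j\}}\big(s_{ij}-u_{ij}x_{ij}g_{ij}-u_{ij}^2x_{ij}^2/2\big).
\]
We have $0\le u_{ij}-s_{ij}\le s_{ij}^2$, $u_{ij}\le2s_{ij}$ and $s_{ij}^2\le2t_i^2+2t_j^2$. Writing $j\sim i$ for neighbors, we get
\[
L\ge-\sum_it_i\Big|\sum_{j\sim i}(x_{ij}g_{ij}-1)\Big|-2\sum_it_i^2\sum_{j\sim i}\big(|x_{ij}g_{ij}|+2x_{ij}^2\big).
\]
Here $x_{ij}g_{ij}-1=A_{ij}g_{ij}/\delta+(g_{ij}^2-1)$, and $|x_{ij}g_{ij}|+2x_{ij}^2\le6(A_{ij}^2/\delta^2+g_{ij}^2)$. Gaussian and chi-square tail bounds give an absolute constant $C_1$ and an event $\mathcal G$, of probability at least $1-1/p$, on which for every $i$ the two inner sums are at most $C_1K$ and $C_1K^2$ in absolute value. On $\mathcal G$ we have $L\ge-k(C_1K\tau+2C_1K^2\tau^2)\ge-k$, provided $C$ is large enough. This is (\ref{eq:smooth}).

\end{document}
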